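# Arbitrary-Order Block SignSGD Can Need Exponentially Large Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

ABSignSGD is a sign-based optimizer that may update its $N$ blocks in any order, provided each block is visited once every $B$ steps. Its analysis assumes that every gradient sign is correct with probability above $1/2$, although in measurements this fails on a few coordinates. We ask how large a batch is needed to make up for such failures, for strongly convex objectives and unbiased noise of relative variance one. The answer depends heavily on how much freedom the order has. For every fixed condition number $\kappa>1$, the critical batch size is $B^{2-o(1)}$ when $\log B\ll N\le B/2$. Over all update intervals it is $e^{\Theta(N)}$, and it is $\kappa^{\Theta(N)}$ for scalar blocks and $\kappa\ge2$. The lower bounds use a quadratic with **a single noisy coordinate** and hold for any number of majority voters. The matching upper bound in $N$ holds for all smooth strongly convex objectives and does not depend on $B$.

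## 1 Introduction

Fine-tuning a large language model is often limited by memory. ABSignSGD (Anonymous) reduces this cost by updating one block at a time with the sign of a stochastic gradient. Its distinguishing feature is that the user may choose the block order almost freely.

The supporting theory assumes the *success probability bound* (SPB): each coordinate receives the correct sign more often than not. The same paper reports that about 1% of coordinates violate SPB, and takes this as evidence that the assumption is nearly met. However, an arbitrary order can spend almost all of its updates on the exceptional coordinates. *Does the order remain harmless when SPB fails only where the gradient is very small?* Three lines of work bear on this question.

**(i) Sufficient conditions for sign methods.** Bernstein et al. (2018) bound the damage from wrong signs by the $\ell_1$ norm of the noise. Under the Euclidean strong growth condition (Vaswani et al., 2019), their argument shows that a batch of size $O(d)$ suffices for SignSGD in dimension $d$. Safaryan & Richtárik (2021) obtain SPB with a constant batch if strong growth holds separately in every coordinate. Tao et al. (2026) give tight rates for constant-step SignSGD, and Chen & Wang (2026) treat small batches under symmetric noise. These results concern simultaneous updates of all coordinates.

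**(ii) Counterexamples.** Karimireddy et al. (2019) show that skewed noise can defeat SignSGD with small batches. We use the same kind of two-point noise, and show that the order can amplify its effect exponentially.

**(iii) Boundedness in arbitrary order.** Perceptron updates and projections onto finitely many affine subspaces stay bounded in every order (Block & Levin, 1970; Meshulam, 1996). Related quantitative bounds appear in Amaldi & Hauser (2005) and Güntürk & Thao (2019). From this literature we borrow the idea of induction on the number of locally active constraints. We extend it to nonlinear gradients and to blocks that keep moving while their gradients are large.

We know of no earlier result that determines how the batch size must depend on the order. Table 1 summarizes ours.

**Table 1:** Batch sizes at relative variance one. The last two rows take scalar blocks ($d=N$) and fixed $\kappa>1$. Corollary 3.6 gives their ranges.

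| Method | Variance bound | Sufficient | Necessary |
|---|---|---|---|
| SignSGD (Safaryan & Richtárik) | per coordinate | $O(1)$ | – |
| SignSGD (argument of Bernstein et al.) | Euclidean | $O(d)$ | – |
| **ABSignSGD, interval $B$** | Euclidean | $O(B^2)$ | $B^{2-o(1)}$ |
| **ABSignSGD, every interval** | Euclidean | $e^{O(N)}$ | $e^{\Omega(N)}$ |

### 1.1 Contributions

(i) We construct an order that amplifies the sign bias of one coordinate by a factor exponential in $N$. It works at every condition number above one.

(ii) We show that the elementary sufficient batch size $O(B^2)$ has the optimal exponent, already for $B=2N$.

(iii) We prove that a batch of size $e^{O(N)}$ suffices for every update interval. The proof rests on a deterministic inequality for paths that are approximately downhill in each block.

## 2 Algorithm

### 2.1 Problem Setting

We minimize $f:\mathbb R^d\to\mathbb R$, with minimizer $x^*$ and minimum $f^*$. An oracle returns independent samples $G(x)$ of the gradient. The batch gradient $g(x)$ is the mean of $b$ samples.

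**Notation:** The coordinates are split into $N$ blocks of size $D$. A subscript $j\in[N]$, or a set $S\subseteq[N]$, selects the corresponding blocks. Unmarked norms are Euclidean, and $\operatorname{sign}(0)=0$.

### 2.2 ABSignSGD and Its Majority-Vote Variant

At iteration $k$, each of $n$ agents draws an independent batch gradient $g^{(a)}(x^k)$. The selected block $j_k$ is updated by

$$x^{k+1}_{j_k}=x^k_{j_k}-\alpha\operatorname{sign}\Big(\sum_{a=1}^n\operatorname{sign}\big(g^{(a)}_{j_k}(x^k)\big)\Big),\tag{1}$$

and the other blocks are unchanged. The case $n=1$ is ABSignSGD, and $n>1$ is ABSignSGD-MV.

## 3 Theoretical Analysis

### 3.1 Assumptions

**Assumption 3.1 (Conditioning).** *The function $f$ is $L$-smooth and $\mu$-strongly convex, with $L/\mu\le\kappa$.*

**Assumption 3.2 (Strong growth).** *For all $x$, $\mathbb E\,G(x)=\nabla f(x)$ and $\mathbb E\|G(x)-\nabla f(x)\|^2\le\|\nabla f(x)\|^2$.*

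By Chebyshev's inequality, SPB can then fail only on coordinates whose gradient has magnitude at most $\sqrt{2/b}\,\|\nabla f(x)\|$.

**Assumption 3.3 (Bounded update interval).** *The order $(j_k)$ is fixed in advance, and every $B$ consecutive iterations include every block.*

### 3.2 Convergence Results

A constant step always leaves some residual error. To isolate the effect of the batch size, we let the step tend to zero.

**Definition 3.1 (Critical batch size).** *Fix $N,D,B,\kappa$. A batch size $b$ is* safe *if, for every $n$ and every objective and oracle satisfying Assumptions 3.1 and 3.2,*

$$\lim_{T\to\infty}\ \limsup_{\alpha\to0}\ \sup\ \mathbb E\|x^{\lfloor T/\alpha\rfloor}-x^*\|=0 .$$

*The supremum is over orders satisfying Assumption 3.3 and starting points with $\|x^0-x^*\|\le1$. The* critical batch size *$b^*$ is the least positive integer such that every $b\ge b^*$ is safe.*

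**Theorem 3.4 (Sufficient batch size).** *Every batch size*

$$b>\min\big\{16B^2D,\ (10^5\kappa^2D)^{N+2}\big\}$$

*is safe.*

The first bound is a direct adaptation of the argument of Bernstein et al. (2018). The second is the new part. The next theorem shows that both have the right form.

**Theorem 3.5 (Divergence from one noisy coordinate).** *Let $\kappa>1$, let $m\ge2$ be a power of two, and let $J\ge1$ be an integer. Set*

$$\theta=\kappa^{1/4}-\kappa^{-1/4},\quad \gamma=\theta\sqrt{m/128},\quad P=\lceil 3\theta^2/2\rceil,\quad \beta=mP/\gamma,\quad M=\lceil1500\,\gamma m\beta^J\rceil .$$

*Suppose that*

$$\gamma\ge2,\qquad N\ge Jm+2,\qquad B\ge N+2M,\qquad b\le\frac{\gamma^{2J}}{14400\,m\sqrt\kappa}.$$

*Then for every $n$ and $D$ there are a quadratic and an oracle satisfying Assumptions 3.1 and 3.2, and constants $c,C>0$, with the following properties. The oracle is exact in all coordinates but one. For every sufficiently small $\alpha$, some order satisfying Assumption 3.3 and some $x^0$ with $\|x^0-x^*\|\le1$ give*

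$$\mathbb P\big[\|\nabla f(x^k)\|\ge c(1+\alpha k)\text{ for all }k\big]\ge1-C\alpha .$$

*In particular, $b$ is not safe.*

**Corollary 3.6 (Growth of the critical batch size).**

1. *Fix $\kappa>1$ and $D$. For all sufficiently large $N$ and all $B\ge2N$,*
$$\log b^*=\Theta\big(\min\{N,\log B\}\big).$$
2. *Fix $\kappa>1$ and $D$. If $B\ge2N$ and $N/\log B\to\infty$, then $b^*=B^{2-o(1)}$.*
3. *There are universal constants $c,C,N_0>0$ such that, for $D=1$, $\kappa\ge2$ and $N\ge N_0$,*
$$\kappa^{cN}\le\sup_B b^*\le\kappa^{CN}.$$

The proofs are in Appendices A, B and C.

## 4 The Hard Instance

### 4.1 Setup

Use the parameters of Theorem 3.5. There are levels $x^{[1]},\dots,x^{[J+1]}$, of widths $m_1=\dots=m_J=m$ and $m_{J+1}=1$, and one *switch* coordinate $x_{\rm sw}$. Each of these coordinates lies in its own block. Any remaining coordinate adds $x_i^2/2$ to the objective, starts at zero and never moves.

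Let $\mathrm{Had}$ be a $\pm1$ Hadamard matrix of order $m/2$, and put

$$q=\frac1{\sqrt{2m}},\qquad Q=q\begin{pmatrix}1&-1\\1&-1\end{pmatrix}\otimes\mathrm{Had}.$$

Then $Q$ has entries $\pm q$, norm one, and square zero. Let $Q_\ell=Q$ for $2\le\ell\le J$, and let $Q_{J+1}$ be the first row of $Q$. Define

$$u^{[1]}=x^{[1]},\qquad u^{[\ell]}=x^{[\ell]}+\theta Q_\ell x^{[\ell-1]},\qquad f(x)=\tfrac12x_{\rm sw}^2+\tfrac12\sum_{\ell=1}^{J+1}\|u^{[\ell]}\|^2.\tag{2}$$

The gradient on level $\ell$ is

$$y^{[\ell]}=u^{[\ell]}+\theta Q_{\ell+1}^{\top}u^{[\ell+1]}\quad(\ell\le J),\qquad y^{[J+1]}=u^{[J+1]}.\tag{3}$$

Only $x^{[J+1]}$ is noisy. The switch sets the direction in which its noise is skewed, so the order can steer this coordinate over a small range.

### 4.2 Why the Order Amplifies the Bias

Suppose that the order can give the $m$ entries of $u^{[\ell+1]}$ magnitude $a$ and any chosen signs. Aligning those signs with column $i$ of $Q$ shifts the gradient of $x^{[\ell]}_i$ by about $\theta\sqrt m\,a$. The order updates that coordinate, leaves it in place, and realigns level $\ell+1$ with the next column. Level $\ell$ can therefore be steered over a range about $\theta\sqrt m$ times larger. This gain compounds across the levels.

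Some coupling is necessary. For $\kappa=1$, every $b>16ND$ is safe, whatever $B$ is (Appendix A.3). Long intervals are also necessary for exponential growth. The depth-biased schedule used in the ABSignSGD experiments has $B\le11N$, so a batch of size $O(N^2D)$ is safe for it.

## 5 Conclusion

When SPB is replaced by the usual strong growth condition, freedom of order has a price in batch size. That price is essentially quadratic in the update interval and saturates at a value exponential in the number of blocks. One coordinate violating SPB is enough to incur it.

These are worst-case results. The order is designed for the instance, and the skew of the noise depends discontinuously on the iterate. We do not claim that this occurs in practical fine-tuning. The exact constant in the exponent and the sharp dependence on $D$ remain open.

## References

E. Amaldi and R. Hauser. Boundedness theorems for the relaxation method. *Mathematics of Operations Research*, 30, 2005.

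Anonymous. Arbitrary-order block SignSGD for memory-efficient LLM fine-tuning. Manuscript under double-blind review.

M. Benaïm, J. Hofbauer, and S. Sorin. Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization*, 44, 2005.

J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the AMS*, 26, 1970.

H. Chen and W. Wang. Enhancing SignSGD: Small-batch convergence analysis and a hybrid switching strategy. arXiv:2604.25550, 2026.

C. S. Güntürk and N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements. arXiv preprint, 2019.

S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

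R. Meshulam. On products of contractions. *Discrete Mathematics*, 154, 1996.

M. Safaryan and P. Richtárik. Stochastic sign descent methods: New algorithms and better theory. *ICML*, 2021.

H. Tao, D. Yu, and L. Zhang. When and why SignSGD outperforms SGD: A theoretical study based on $\ell_1$-norm lower bounds. arXiv:2605.06615, 2026.

S. Vaswani, F. Bach, and M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019.

## A Convergence Proof

Rescaling $f$ and $G$ does not change the iterates, so we take $L=1$ and $\mu=1/\kappa$. Write $y=\nabla f(x)$ and $\delta=4\sqrt{D/b}$.

### A.1 Reduction to Continuous Paths

A *limit path* is a Lipschitz path $x(t)$ for which there are rates $r_j(t)\ge1/B$, with $\sum_jr_j=1$, such that almost everywhere

$$\|\dot x_j\|\le\sqrt D\,r_j,\qquad \langle y_j,\dot x_j\rangle\le r_j\big(\delta\|y\|-\|y_j\|\big)\qquad(j\in[N]).\tag{4}$$

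The following reduction is standard in stochastic approximation (Benaïm et al., 2005).

**Lemma A.1.** *Suppose that there is $T_0$ such that every limit path with $\|x(0)-x^*\|\le1$ equals $x^*$ at all times $T\ge T_0$. Then the limit in Definition 3.1 is zero.*

*Proof.* Let $v$ be the vote in (1), and let $i$ be a coordinate with $y_i\ne0$. If $v_i\ne\operatorname{sign}y_i$, then at least half of the agents failed to report $\operatorname{sign}y_i$. Two applications of Markov's inequality give
$$|y_i|\,\mathbb P[v_i\ne\operatorname{sign}y_i]\le2\,\mathbb E|g_i-y_i|.$$
Summing over the coordinates of block $j$,

$$\mathbb E\langle y_j,v\rangle\ge\|y_j\|_1-4\,\mathbb E\|g_j-y_j\|_1\ge\|y_j\|-\delta\|y\|.\tag{5}$$

Fix $T\ge T_0$. Up to iteration $T/\alpha$, the iterates stay in a fixed ball. For each $j$, the centered partial sums of $\langle\nabla_jf(x^k),x_j^{k+1}-x_j^k\rangle$ form a martingale with increments $O(\alpha)$. By Doob's inequality, its maximum tends to zero in probability, uniformly over orders and starting points.

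Suppose that the expected final distance stays bounded away from zero along a sequence $\alpha\to0$. We can then choose sample paths on which these martingales tend to zero uniformly while the final distance stays bounded away from zero. Interpolate the iterates, and the counters $\alpha\cdot\#\{\text{updates of block }j\}$, at times $t=\alpha k$. By Arzelà–Ascoli, a subsequence converges uniformly.

The derivatives $r_j$ of the limiting counters sum to one and are at least $1/B$. The bound $\|v\|\le\sqrt D$ and inequality (5) pass to the limit in integrated form on every interval, which gives (4). We have found a limit path with $x(T)\ne x^*$, a contradiction. ∎

### A.2 Paths That Are Approximately Downhill

For $\sigma>0$, call a Lipschitz path *$\sigma$-admissible* if, almost everywhere,

$$\langle y_j,\dot x_j\rangle\le\big(\sigma-\|y_j\|/\sqrt D\big)\|\dot x_j\|\qquad(j\in[N]).\tag{6}$$

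This condition places no restriction on the relative speeds of the blocks.

**Proposition A.2.** *Let $A=208\kappa\sqrt D$. If a $\sigma$-admissible path on $[t_0,t_1]$ has diameter at least $\sigma A^N$, then $f(x(t_1))\le f(x(t_0))$.*

*Proof.* For $S\subseteq[N]$ and a closed subinterval $I$, define

$$W_S(I)=\int_I\langle y_S,\dot x_S\rangle,\qquad \lambda_S(I)=\int_I\sum_{j\notin S}\|\dot x_j\|,\qquad \operatorname{size}_S(I)=\operatorname{diam}x_S(I)+\lambda_S(I).$$

Size is continuous in the endpoints, monotone in $I$, and subadditive over adjacent intervals. For $S'\subseteq S$ we have $\operatorname{diam}x(I)\le\operatorname{size}_S(I)\le\operatorname{size}_{S'}(I)$.

Put $R_k=\sigma A^k$. We prove by induction on $k=|S|$ that

$$\operatorname{size}_S(I)\ge R_k\quad\Longrightarrow\quad W_S(I)\le8R_k\lambda_S(I).\tag{7}$$

The case $S=[N]$ is the proposition, and the case $k=0$ is trivial. Let $k\ge1$, and put $Y=16\sqrt D\,R_{k-1}$ and $R=R_k=13\kappa Y$.

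**Step 1: intervals on which the gradient is large.** We claim that

$$\|y_S\|\ge Y\text{ on }I,\quad\operatorname{size}_S(I)\ge R_{k-1}\quad\Longrightarrow\quad W_S(I)\le8R_{k-1}\lambda_S(I).\tag{8}$$

At each $t\in I$ there is a set $U(t)\subseteq S$, of some size $\nu\ge1$, on which $\|y_j(t)\|\ge2^{-\nu/2}Y$. Otherwise, sorting the block norms would give $\|y_S(t)\|^2<Y^2\sum_{\nu\ge1}2^{-\nu}$. Put $S(t)=S\setminus U(t)$ and $\rho(t)=R_{k-\nu}$.

Call $I'\subseteq I$ *good* if it contains a time $t$, its *witness*, such that

$$\operatorname{size}_{S(t)}(I')\ge\rho(t),\qquad\operatorname{diam}x(I')\le2\rho(t).$$

Write $\rho=\rho(t)$. Since $2^{-\nu/2}Y\ge11\sqrt D\rho$ and $\sigma\le\rho$, each $j\in U(t)$ satisfies $\|y_j\|/\sqrt D-\sigma\ge8\rho$ throughout $I'$. Apply (7) to $S(t)$ and (6) to the blocks of $U(t)$. The lengths of the blocks in $U(t)$ cancel:

$$W_S(I')\le8\rho\,\lambda_{S(t)}(I')-8\rho\sum_{j\in U(t)}\int_{I'}\|\dot x_j\|=8\rho\,\lambda_S(I').$$

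It therefore suffices to partition $I$ into good intervals.

Proceed from the left, ending a piece that starts at $t$ when its $S(t)$-size reaches $\rho(t)$. Completed pieces are good. There are finitely many, because the path is Lipschitz and $\rho(t)\ge\sigma$.

Suppose that the last piece, starting at $t_*$, is incomplete. Merge the preceding pieces into it one at a time. Stop when the union has $S(t_*)$-size at least $\rho(t_*)$, or when the piece just added starts at a time $t'$ with $\rho(t')\ge\rho(t_*)$. This happens at the latest when the union is $I$.

Before the last addition, the union had diameter below $\rho(t_*)$. The added piece has diameter at most $\rho(t')$. Hence the union is good, with witness $t'$ if $\rho(t')\ge\rho(t_*)$ and witness $t_*$ otherwise. This proves (8).

**Step 2: general intervals.** Cut $I$ into pieces of size $R$ and merge the remainder into the last piece. We may thus assume $R\le\operatorname{size}_S(I)\le2R$. Write $I=[s_0,s_1]$ and $\lambda=\lambda_S(I)$.

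Let $x^S$ minimize $f$ over the blocks in $S$, with the other blocks of $x$ held fixed. Put
$$\phi(x)=f(x)-f(x^S),\qquad h=\sqrt{2\phi}.$$
The envelope theorem gives $\nabla\phi(x)=\nabla f(x)-\nabla f(x^S)$. Also, $\phi(x)$ is the Bregman divergence of $f$ between $x$ and $x^S$. Smoothness and convexity therefore give $\|\nabla\phi\|\le h$, so $h$ is 1-Lipschitz. Strong convexity gives
$$h\le\sqrt\kappa\,\|y_S\|,\qquad\|x-x^S\|\le\sqrt\kappa\,h,$$
and shows that the $S$-part of $x^S$ is $\kappa$-Lipschitz in the other blocks.

Let $h_0=\sqrt\kappa\,Y$. If $h\ge h_0$ throughout $I$, then (8) proves (7). Assume instead that $h<h_0$ somewhere. Then $h\le h_0+2R\le3R$ on $I$. Since $\nabla_S\phi=y_S$, for $[s,t]\subseteq I$ we have

$$\big|W_S([s,t])-\phi(t)+\phi(s)\big|\le3R\lambda.\tag{9}$$

Next, for $s\le t$ in $I$ and any $h_1\ge h_0$,

$$h(s)\le h_1\quad\Longrightarrow\quad\phi(t)\le2h_1^2+4R\lambda.\tag{10}$$

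To see this, assume $h(t)>h_1$, and let $s'$ be the last earlier time with $h=h_1$. If $\operatorname{size}_S([s',t])<R_{k-1}$, then $h(t)\le2h_1$. Otherwise (8) applies on $[s',t]$, and (10) follows from (9) and $8R_{k-1}\le R$.

Use (10) with $h_1=h_0$ and $t=s_1$, and then (9). This gives
$$W_S(I)\le2h_0^2-\phi(s_0)+7R\lambda.$$
So (7) holds unless both $\phi(s_0)<2h_0^2$ and $R\lambda<2h_0^2$.

In that remaining case, (10) with $s=s_0$ and $h_1=2h_0$ gives $h\le6h_0$ on $I$. Moreover, $\lambda<2Y/13$. Consequently
$$\operatorname{size}_S(I)\le12\sqrt\kappa\,h_0+(\kappa+1)\lambda<12\kappa Y+\tfrac4{13}\kappa Y<R,$$
which is a contradiction. ∎

### A.3 Proof of Theorem 3.4

We verify the hypothesis of Lemma A.1.

**The bound in $B$.** If $b>16B^2D$, then $\delta<1/B$. By (4),
$$\frac{d}{dt}f\le-(1/B-\delta)\|y\|\le-(1/B-\delta)\sqrt{2(f-f^*)/\kappa}.$$
Every limit path from the unit ball therefore reaches $x^*$ within a uniform time and stays there.

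**The bound in $N$.** If $b>(10^5\kappa^2D)^{N+2}$, then $b\ge192^2ND^2A^{2N}$, so

$$\delta\le\frac1{48\sqrt{ND}\,A^N}.\tag{11}$$

Fix a time $t_0$ with $Y_0=\|y(t_0)\|>0$, and put $\rho=Y_0/(4\sqrt{ND})$. Let $t_1$ be the first later time at which $\|x(t_1)-x(t_0)\|=\rho$. Until then, $\|y\|\le2Y_0$.

Choose a block with $\|y_j(t_0)\|\ge Y_0/\sqrt N$. Before time $t_1$, (4) gives
$$\langle y_j(t_0),\dot x_j\rangle\le r_j\Big(2\delta Y_0-\frac{Y_0}{\sqrt N}+\rho+\rho\sqrt D\Big)\le-\frac{Y_0}{4B\sqrt N}.$$
The integral of the left side has magnitude at most $Y_0\rho$. Hence $t_1-t_0\le BY_0$.

On $[t_0,t_1]$ the path is $\sigma$-admissible with $\sigma=4\delta Y_0$. Indeed, if $\|y_j\|\ge\delta\|y\|$, use $r_j\ge\|\dot x_j\|/\sqrt D$ in (4). Otherwise use Cauchy–Schwarz.

Let $w=\sigma(x(t_1)-x(t_0))/\rho$. Since $\|w\|=\sigma$, the path is $3\sigma$-admissible for $f+\langle w,\cdot\rangle$. By (11), $3\sigma A^N\le\rho$. Proposition A.2, applied to this tilted function, gives
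$$f(x(t_1))-f^*\le f(x(t_0))-f^*-\sigma\rho\le\Big(1-\frac{2\delta}{\kappa\sqrt{ND}}\Big)\big(f(x(t_0))-f^*\big).$$

Repeat from $t_1$. The gaps decrease geometrically. Since $Y_0^2\le2(f(x(t_0))-f^*)$, the durations have a finite sum, uniformly over starting points in the unit ball. So the path reaches $x^*$ within a uniform time.

Until it does, its distance from $x^*$ is at most a fixed multiple of its distance at $t_0$. Applying this just after a supposed departure from $x^*$ shows that the path cannot leave $x^*$. ∎

**The case $\kappa=1$.** Here $y=x-x^*$. If $b>16ND$, then $\delta\sqrt N<1$. By (4), $\max_j\|y_j\|$ decreases at rate at least $(1-\delta\sqrt N)/B$ while it is positive. Lemma A.1 then gives the claim in Section 4.2.

## B Divergence Proof

We use the instance of Section 4.1. We first construct a deterministic reference run. We then fix its order and show that the stochastic iterates follow it.

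### B.1 Auxiliary Lemmas

**Lemma B.1.** *The Hessian $H$ of (2) has spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$, and $\|\nabla f\|\ge\kappa^{-1/4}\|u\|$.*

*Proof.* On the levels, $u=(I+\theta Z)x$ with $\|Z\|\le1$ and $Z^2=0$. Split the space into $(\ker Z)^\perp$ and $\ker Z$. This shows that
$$\|I\pm\theta Z\|\le\left\|\begin{pmatrix}1&0\\\theta&1\end{pmatrix}\right\|=\kappa^{1/4}.$$
The matrices $I\pm\theta Z$ are inverse to each other, which gives both claims. ∎

**Lemma B.2.** *For all $b$ and $n$ there is a random variable $\zeta$, with mean zero and variance at most $4b$, such that:*

- *the mean of $b$ independent copies always has magnitude at least $2/5$;*
- *the majority vote $\chi$ of the signs of $n$ independent such means satisfies $\mathbb E\chi=1/2$.*

*Proof.* Let $\zeta=1$ with probability $1-p$, and $\zeta=1-1/p$ otherwise. Restrict $p$ so that $(1-p)^b\in[1/2,3/4]$. Then $1/4\le pb\le\ln2$, and the variance is $(1-p)/p\le4b$.

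A batch mean equals 1 with probability $(1-p)^b$. Otherwise it is at most $1-1/\ln2<-2/5$.

At $(1-p)^b=1/2$ we have $\mathbb E\chi=0$. At $(1-p)^b=3/4$ we have $\mathbb E\chi\ge1/2$. This is Condorcet's jury theorem for odd $n$, and an even $n$ gives the same mean as $n-1$. Continuity gives the required $p$. ∎

### B.2 The Reference Run

In the reference run, every coordinate except $x^{[J+1]}$ takes exact sign steps. An update of $x^{[J+1]}$ subtracts $(\alpha/2)\operatorname{sign}(x_{\rm sw})$. The switch starts at $\alpha/2$, so each of its updates reverses its sign.

A *move* is an update of a chosen level coordinate. A move of $x^{[J+1]}$ may be preceded by one update of the switch, and so it can go in either direction. After every $M$ moves we insert a *sweep*, which updates all $N$ blocks in a fixed order. The update interval is then at most $N+2M\le B$.

Define amplitudes by $a_\ell=\theta q\,m_{\ell+1}a_{\ell+1}/8$. Since $\theta qm=8\gamma$,

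$$a_\ell=\gamma a_{\ell+1}\quad(\ell<J),\qquad a_J=\gamma a_{J+1}/m,\qquad a_1=\gamma^Ja_{J+1}/m.$$

The following procedure aims to set $u^{[\ell]}$ to $a_\ell z$, for a given sign vector $z$.

> **Set$_\ell(z)$.** For each coordinate $i$ of level $\ell$ in turn:
>
> 1. Measure $\Delta=a_\ell z_i-u_i^{[\ell]}$, clipped to $[-3a_\ell,3a_\ell]$. Let $e=1$ if $\Delta\ge0$, and $e=-1$ otherwise.
> 2. If $\ell=J+1$, make $\lfloor2|\Delta|/\alpha\rfloor$ moves in direction $e$.
> 3. If $\ell\le J$, repeat the following $P$ times. Call Set$_{\ell+1}(z')$, where $z'$ is $-e$ times the sign vector of column $i$ of $Q_{\ell+1}$. Then make $\lfloor|\Delta|/(P\alpha)\rfloor$ moves of $x_i^{[\ell]}$. These last moves form a *push*.

The run consists of stages. Each stage is one call of Set$_1(\mathbf 1)$, and all amplitudes double between stages. Initially $u^{[1]}=(a_1/2)\mathbf 1$ and $u^{[\ell]}=0$ for $\ell>1$. Choose the initial amplitudes, independently of $\alpha\le1$, so that $\|x^0\|\le1$. Then take $\alpha$ small enough that $P\alpha\le a_\ell/8$ and $9\gamma\alpha\le a_\ell/16$ for all $\ell$.

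**Lemma B.3.** *Let $\Gamma=\gamma^J/(12\kappa^{1/4}\sqrt m)$. There is $c_0>0$, independent of $\alpha$, such that at every iteration $k$ of the reference run,*
$$|y^{[J+1]}|\le\|\nabla f\|/\Gamma,\qquad\|\nabla f\|\ge c_0(1+\alpha k).$$

*Proof.* **Durations.** Measure duration as $\alpha$ times the number of moves. Because of the clipping, the maximal duration $T_\ell$ of Set$_\ell$ satisfies
$$T_{J+1}\le6a_{J+1},\qquad T_\ell\le mP\,T_{\ell+1}+3ma_\ell.$$
Thus $T_J/a_J\le6m\beta+3m$, and $T_\ell/a_\ell\le\beta\,T_{\ell+1}/a_{\ell+1}+3m$ for $\ell<J$. Since $\beta/\gamma=128P/\theta^2\ge192$, it follows that $T_\ell\le7m\beta^Ja_\ell$ for every $\ell$.

The *gap* between consecutive calls of Set$_\ell$ contains at most one push at each level with index below $\ell$, and no other moves. Its duration is at most $6a_1\le6\beta^Ja_\ell$. A call and its following gap therefore last at most $10m\beta^Ja_\ell$.

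**Disturbances.** One sweep changes an entry of $u^{[\ell]}$ by at most $\alpha(1+\theta qm)\le9\gamma\alpha$. Over a call and its following gap, the sweeps change it by at most

$$9\gamma\big(10m\beta^Ja_\ell/M+\alpha\big)\le a_\ell/8.\tag{12}$$

The only moves that affect $u^{[\ell]}$ are those at levels $\ell$ and $\ell-1$. The latter occur only in the single push at level $\ell-1$ within the gap. Since $q^2m_\ell\le1/2$, that push changes each entry by at most

$$\frac{3\theta q\,a_{\ell-1}}{P}=\frac{3\theta^2q^2m_\ell}{8P}\,a_\ell\le a_\ell/8.\tag{13}$$

**Correctness.** We prove the following statements together, by induction on time.

- (a) At the start of Set$_\ell$, $\|u^{[\ell]}\|_\infty\le11a_\ell/8$. During the call, $\|u^{[\ell]}\|_\infty\le2a_\ell$.
- (b) Every move goes in its intended direction $e$.
- (c) Throughout the gap after Set$_\ell(z)$, $\|u^{[\ell]}-a_\ell z\|_\infty\le3a_\ell/8$.

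The first part of (a) follows from (c) for the previous call, or from the initial condition, because amplitudes never decrease. By (12), the entry measured in step 1 has magnitude at most $3a_\ell/2$, so the clipping is inactive. By (b) for earlier moves, the entry then travels toward its target. Together with (12), this gives the second part of (a).

Statement (b) holds by construction at level $J+1$. A push at level $\ell\le J$ occurs in the gap after Set$_{\ell+1}(z')$. By (3), (a) and (c), just before each of its moves,
$$e\,y_i^{[\ell]}\le2a_\ell-\tfrac58\theta q\,m_{\ell+1}a_{\ell+1}=-3a_\ell<0.$$
The exact sign step therefore has direction $e$.

For (c), there are three errors after the measurement. Rounding the number of moves contributes at most $P\alpha\le a_\ell/8$. The other two are bounded by (12) and (13).

**Growth.** At the start of a stage, each entry of $u^{[1]}$ lies in $[5a_1/16,\,11a_1/16]$. All pushes at level 1 are therefore upward. By (12), the entries remain at least $3a_1/16>a_1/6$. Lemma B.1 gives
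$$\|\nabla f\|\ge\kappa^{-1/4}\sqrt m\,a_1/6=2\Gamma a_{J+1}.$$
By (a) and (c), $|y^{[J+1]}|\le2a_{J+1}$. This proves the first claim.

During stage $s$, the gradient norm is at least a constant times $2^s$. The first $s$ stages contain $O(2^s/\alpha)$ iterations, including sweeps and switch updates. Both constants are independent of $\alpha$ and $s$, which proves the second claim. ∎

### B.3 Proof of Theorem 3.5

Let the oracle be exact except in the coordinate $x^{[J+1]}$, where it returns

$$y^{[J+1]}+\frac5\Gamma\,\|\nabla f(x)\|\operatorname{sign}(x_{\rm sw})\,\zeta,$$

with $\zeta$ from Lemma B.2. It is unbiased. Its relative variance is at most $100b/\Gamma^2$, which is at most one by the hypothesis on $b$. In particular, $\Gamma\ge10$.

Run (1) with the order and starting point of the reference run $\bar x^k$. The switches of the two runs always agree. Put
$$V_k=(x^k-\bar x^k)^\top H(x^k-\bar x^k),\qquad\varepsilon=\frac{c_0}{4\Gamma\kappa^{1/4}},$$
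and let $\tau$ be the first $k$ with $V_k\ge\varepsilon^2(1+\alpha k)^2$. For $k<\tau$, Lemmas B.1 and B.3 give

$$\|\nabla f(x^k)-\nabla f(\bar x^k)\|\le\frac{\|\nabla f(\bar x^k)\|}{4\Gamma}.\tag{14}$$

Hence $|y^{[J+1]}|<2\|\nabla f\|/\Gamma$ at $x^k$. In every batch, the noise then determines the sign in the noisy coordinate.

An update of the noisy coordinate therefore subtracts $\alpha\chi\operatorname{sign}(x_{\rm sw})$. Its difference from the reference step has conditional mean zero and magnitude at most $2\alpha$.

An update of an exact coordinate $i$ changes $V_k$ by
$$-2\alpha(y_i-\bar y_i)(\operatorname{sign}y_i-\operatorname{sign}\bar y_i)+\alpha^2H_{ii}(\operatorname{sign}y_i-\operatorname{sign}\bar y_i)^2,$$
where $\bar y=\nabla f(\bar x^k)$. The first term is nonpositive.

In both cases, the conditional mean of $V_{k+1}$ on $\{k<\tau\}$ is at most $V_k+4\sqrt\kappa\,\alpha^2$. Since $V_0=0$, for every $k$ we get
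$$\varepsilon^2\,\mathbb P[\tau\le k]\le\mathbb E\frac{V_{k\wedge\tau}}{(1+\alpha(k\wedge\tau))^2}\le\sum_{i\ge1}\frac{4\sqrt\kappa\,\alpha^2}{(1+\alpha i)^2}\le4\sqrt\kappa\,\alpha.$$

On $\{\tau=\infty\}$, (14) and Lemma B.3 give $\|\nabla f(x^k)\|\ge\frac34c_0(1+\alpha k)$ for all $k$. ∎

## C Proof of Corollary 3.6

All upper bounds follow from Theorem 3.4. For the lower bounds we choose $m$ and $J$ in Theorem 3.5. When $B\ge2N$, its condition on $B$ holds as soon as $4M\le B$.

**Part 1.** Let $m\ge2$ be the smallest power of two with $\gamma\ge2$. Then $m$, $\gamma$ and $\beta$ depend only on $\kappa$. Take the largest $J$ with $Jm+2\le N$ and $4M\le B$. For large $N$, this gives $J=\Theta(\min\{N,\log B\})$, and Theorem 3.5 gives $\log b^*\ge2J\log\gamma-O(1)$.

**Part 2.** Choose powers of two $m\to\infty$ slowly enough that $m\le N/(2\log_2B)$ and $\log m=o(\log B)$. Take the largest $J$ with $4M\le B$. Then $J\le\log_2B$, so $Jm+2\le N$ eventually. Also $J\log\beta=(1-o(1))\log B$.

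The ratio $\beta/\gamma=128P/\theta^2$ is constant, while $\gamma\to\infty$. Hence $\log\gamma=(1-o(1))\log\beta$, and
$$b^*\ge\frac{\gamma^{2J}}{14400\,m\sqrt\kappa}=B^{2-o(1)}.$$

**Part 3.** Choose $m$ as in Part 1. For $\kappa\ge2$ it is bounded by a universal constant. Moreover, $\gamma\ge\max\{2,\theta/8\}\ge\kappa^{c_1}$ for a universal $c_1>0$. Take $J=\lfloor(N-2)/m\rfloor$ and $B=N+2M$. Theorem 3.5 gives $b^*\ge\kappa^{2c_1J-O(1)}$, which is at least $\kappa^{cN}$ for $N\ge N_0$. ∎
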